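# A subcubic algorithm for algebraic assignment and matching problems

Claude

*Autonomous unpublished manuscript*

For each fixed $\varepsilon>0$, we give a randomised algorithm that finds a minimum cost perfect matching in any $n$-vertex graph in expected time $O(n^{5/2+\varepsilon})$, and in a bipartite graph in expected time $O(n^{2+\varepsilon})$. Costs lie in a totally ordered commutative monoid with differences, and each operation on costs counts as one step. No cancellation law is assumed, and the answer is always correct.

## 1. Introduction

Burkard, Hahn and Zimmermann [4] showed that sum, bottleneck and lexicographic assignment problems can be treated together by taking the costs from an ordered semigroup. Burkard and Zimmermann [5] and Frieze [13] solved this problem in $O(n^3)$ time under a weak cancellation law. Derigs [10] extended the algebraic approach to non-bipartite graphs.

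For real costs in dense graphs, the best published bound known to us that is independent of the costs is still $O(n^3)$, obtained for general graphs by implementations of Edmonds' method [11, 14]. The faster algorithms of Gabow and Tarjan [15] and, for bipartite graphs, of [3, 19] need integer costs of bounded length. Such restrictions were recently removed for shortest path problems [12, 16].

This paper strengthens Frieze's theorem in three ways. The graph may be arbitrary, the cancellation law is dropped, and the time falls to $O(n^{5/2+\varepsilon})$, or to $O(n^{2+\varepsilon})$ for the assignment problem. Unlike his algorithm, ours is randomised, and the bounds hold in expectation.

We use rounded subproblems to make irreversible progress, as Tardos [17] did. We also use the canonical duals of Cygan, Gabow and Sankowski [9], the neighbourhood samples of Cohen [8], ball growing in the manner of Thorup and Zwick [18], and the random choice of parent edges familiar from dynamic spanners [1]. The main new ingredient is a small substitute for a dense graph, which remains accurate until a prescribed number of changes has occurred in a sparse random structure.

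## 2. The problem

Let $(S,+,\le)$ satisfy

(1a) $\le$ is a total order on $S$;

(1b) $+$ is associative and commutative;

(1c) there is an identity $e$;

(1d) $a\le a+b$ whenever $b\ge e$;

(1e) if $a<b$, then $a+c=b$ for some $c\ge e$.

Frieze also assumes that $a+c=b+c$ forces $a=b$ or $a+c=c$. This excludes, for example, $S=[0,1]$ with the truncated sum $\min(a+b,1)$, and we do not assume it. An addition, a comparison, or the production of some $c$ as in (1e) takes one step. All other work is done on a RAM with words of $O(\log n)$ bits.

**Definition** (algebraic matching problem). Given a graph with edge costs in $S$, find a perfect matching whose sum of costs is least, or report that there is none.

The algebraic assignment problem of [13] is the case of a complete bipartite graph. The next lemma is proved in the Appendix.

**Lemma 1.** *The problem reduces to $O(\log n)$ instances on a complete graph with costs in a totally ordered abelian group $\Gamma$. A bipartite graph gives complete bipartite instances. Operations on elements of $\Gamma$ at most $2^{\operatorname{polylog} n}$ times the largest absolute cost take $\operatorname{polylog} n$ steps.*

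From now on costs lie in $\Gamma$, and we allow formal fractions whose denominators are powers of 2. A graph is *critical* if deleting any one vertex leaves a graph with a perfect matching. It is *almost bipartite* if deleting some vertex, the *apex*, leaves a bipartite graph. We make each instance critical by adding a vertex joined to all others at cost 0. Let $N$ be the resulting number of vertices. We assume that $N$ is large in terms of $\varepsilon$, and $\tilde O$ hides powers of $\log N$ that may depend on $\varepsilon$.

For a critical graph $G$ with costs $w$, let $f_w(v)$ be the least cost of a perfect matching of $G-v$. Call $w$ *balanced* if $f_w$ is constant. A vector $\pi$ *balances* costs $c$ if $c(uv)+\pi(u)+\pi(v)$ is balanced. This happens exactly when $\pi-f_c$ is constant. Write $\operatorname{osc}$ for maximum minus minimum. The *error* of an estimate $\varphi$ is $\operatorname{osc}(\varphi-f_c)$.

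A *blossom at level $t$* is a component of the spanning subgraph formed by the edges with $w\le t$. Let $\zeta(u,v)$ be the least level at which $u$ and $v$ share a blossom. An edge $uv$ is *tight* if $w(uv)=\zeta(u,v)$. A matching is *full* if, for every $t$, it has exactly $(|Z|-1)/2$ edges of cost at most $t$ inside each blossom $Z$ at level $t$.

The algorithm rests on the following form of the canonical duals of [9]. We include a proof that is valid in $\Gamma$.

**Theorem 1.** *The costs $w$ are balanced if and only if every vertex is missed by some full matching. In that case the optimal perfect matchings of $G-v$ are the full matchings missing $v$. In particular, balance depends only on how $w$ orders the edges.*

**Proof.** At each level $t$, a full matching has as many edges of cost at most $t$ as any matching can have. Comparing sorted lists of costs proves sufficiency and the second statement.

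For necessity, let $f_w\equiv F$ and use induction on the number of vertices. Let $uv$ be an edge of least cost $t$, and let $M_x$ be an optimal matching missing $x$. The path from $u$ to $v$ in $M_u\triangle M_v$ forms with $uv$ a cycle $C$ of length $2s+1$. By optimality, the two halves of the path have the same cost $F'$. The part $M$ of $M_u$ outside $C$ is a perfect matching of $G-V(C)$ of cost $F-F'$.

Each of the $2s+1$ maximum matchings of $C$ therefore costs at least $F'$. Summing gives $s(2F'+t)\ge(2s+1)F'$, so $F'\le st$. Thus every edge of $C$ costs $t$.

Contract $C$. A matching of $G/C$ missing one vertex extends by $s$ edges of $C$, so it costs at least $w(M)$. For $x\notin C$, follow $M_x\triangle M_u$ from $x$ to the first vertex on $C$, and call this even path $P$. Since $M_x\triangle P$ costs at least $F$, the matching $M\triangle P$ costs at most $w(M)$. Hence $G/C$ is critical and balanced. Its full matchings extend along $C$ to the required full matchings of $G$. ∎

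**Lemma 2.** *Let $G$ be critical with $n$ vertices.*

(a) *If every cost changes by at most $\eta$, an old balancing vector has error at most $n\eta$.*

(b) *Let $w$ be balanced, and let $G'$ have the same vertices and costs $w'$. Suppose $w'(uv)\ge\zeta(u,v)-\eta$ on all edges of $G'$, and every tight edge $uv$ of $G$ has a counterpart in $G'$ with $w'(uv)\le\zeta(u,v)+\eta$. Then $G'$ is critical, $\operatorname{osc}f_{w'}\le n\eta$, and the function $\zeta$ of $G'$ is within $\eta$ of that of $G$.*

(c) *Let $\pi$ balance $c$, and let $Z$ be a blossom of the balanced costs. Then $G[Z]$ and $G/Z$ are critical, and $\pi$ balances $G[Z]$. If $b$ balances $G[Z]$, give an edge $uz$ entering $Z$ at $z$ the cost $c(uz)+b(z)$ in $G/Z$. Then $G/Z$ is balanced by $\pi$, with the constant value of $\pi-b$ at the contracted vertex.*

**Proof.** Part (a) holds because a matching has at most $n/2$ edges.

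Full matchings use only tight edges, since the edges of cost at most $t$ in a full matching cover all but one vertex of each blossom at level $t$. Also, $\zeta$ as a cost function on the complete graph has the same blossoms as $w$, so $f_\zeta=f_w$. These facts bound $f_{w'}$ on both sides. The last claim of (b) holds because the edges of a minimum spanning tree are tight.

For (c), a full matching missing a vertex of $Z$ restricts to a full matching of $G[Z]$, and every full matching induces one of $G/Z$. ∎

In an almost bipartite graph, each blossom of balanced costs with more than one vertex has an odd cycle, so it contains the apex. Both operations in (c) therefore preserve this class.

A *hub* consists of two lists $A,A'$ of vertices with a charge $t$ on each entry. It represents all edges $xy$ with $x\in A$, $y\in A'$ and $x\ne y$, at cost $t(x)+t(y)$. The *size* of a graph with hubs counts its vertices, ordinary edges and hub entries. Its *order* counts its vertices and hub entries. In the almost bipartite case, a hub must join the two colour classes.

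**Lemma 3.** *Consider a critical graph with hubs, of size $m$ and order $h$, with integer costs bounded by $N^{O(1)}$. All values $f_c(v)$ can be computed in time $\tilde O(m\sqrt h)$, and in time $mN^{o(1)}$ if the graph is almost bipartite.*

**Proof.** For each hub take a Beneš network [2] with an input for each entry of $A$ and an output for each entry of $A'$. Any equal numbers of inputs and outputs can be joined by vertex-disjoint paths. Split each network vertex $z$ into an edge $z'z''$, and replace each arc $yz$ by $y''z'$, all at cost 0. Attach the entries of $A$ to the primed inputs and those of $A'$ to the doubly primed outputs, at their charges. This gadget can be perfectly matched together with a set of entries exactly when the set has equally many from each list. So it simulates the hub, with a logarithmic increase in size.

In general, add a spanning cycle of prohibitively expensive edges to make the graph critical, and fix a vertex $z$. The algorithm of [15] finds an optimal perfect matching of the other vertices, with optimal duals, in $\tilde O(m\sqrt h)$ time. Run one search of Edmonds' algorithm from $z$, in $\tilde O(m)$ time [14], until a single shrunken blossom contains every vertex. For the resulting vertex duals $y$, complementary slackness makes $f_c(v)+y(v)$ constant.

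In the almost bipartite case take $z$ to be the apex, and find an optimal matching of the other vertices. Then $f_c(v)-f_c(z)$ is the length of a shortest even alternating path from $z$ to $v$. These are distances in the two residual digraphs. The matching and the distances are found by minimum cost flow computations, which take $m^{1+o(1)}$ time deterministically [3]. ∎

**Lemma 4.** *Consider a critical graph with hubs, of size $O(N^{5/2})$, with costs in $\Gamma$. From any estimate $\varphi$, of unknown error $E$, we can compute an estimate $\varphi'$ and an element $\delta$ with*
$$\operatorname{error}(\varphi')\le\delta\le E/N^{15}.$$
*This takes $O(\log N)$ applications of Lemma 3 and $\tilde O(1)$ further operations per unit of size.*

**Proof.** Replace each hub by $|A|+|A'|$ copies of each of two new vertices $\alpha,\alpha'$. Join $A$ to the copies of $\alpha$ and $A'$ to the copies of $\alpha'$, at their charges. Join all copies of $\alpha$ to all copies of $\alpha'$ at cost 0. Old vertices keep their values of $f$, and
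$$f(\alpha)=\min_{y\in A'}\bigl(f(y)+t(y)\bigr),$$
and symmetrically for $\alpha'$. Indeed, a matching that misses a copy of $\alpha$ matches some $y\in A'$ to a copy of $\alpha'$, and one exchange makes it miss $y$ instead. Extending $\varphi$ by the same formula does not increase its error.

Copies are stored only once. Lemma 3 still applies when their edges receive other costs, equal among copies: subtract $c(\alpha\alpha')$ from the charges on one list and from the displayed formula. Let the new graph have $h$ vertices and $m$ stored edges, so $h,m\le N^3$.

Put $u(xy)=c(xy)+\varphi(x)+\varphi(y)$. One application of Lemma 3 to the ranks of the values of $u$ decides whether $E=0$, in which case we return $\delta=0$. Suppose $E>0$.

Sort the values of $u$. For $D>0$, obtain $u^D$ by shortening each gap between consecutive values to at most $D$, and shifting the least value to 0. If $\operatorname{osc}\chi<D/2$, then adding $\chi(x)+\chi(y)$ to $u$ and to $u^D$ gives the same ordering of the edges. By Theorem 1:

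(2) if either $u$ or $u^D$ is balanced by a vector of oscillation less than $D/2$, then so is the other, by the same vector.

Let $Q$ be the least power of 2 above $20N^{24}$. Round $u^D$ down to multiples of $D/Q$ and apply Lemma 3. This gives an estimate $\chi_D$ for $u^D$ of error at most $hD/Q\le D/20$. *Accept* $D$ if $\operatorname{osc}\chi_D\le D/4$. By (2), every $D\ge5E$ is accepted, and for accepted $D$ the estimate $\varphi+\chi_D$ has error at most $hD/Q$.

Let $a$ be the largest gap below $4E$, or 0 if there is none. By (2), $u^{4E}$ has a balancing vector of oscillation $E$. Closing all its gaps below $4E$ changes each cost by at most $ma$ and leaves multiples of $4E$. The oscillation then becomes a multiple of $4E$, so $E\le hma$ by Lemma 2(a).

Now search by bisection among the values $D=5hma'$, where $a'$ is a gap. All those with $a'\ge a$ are accepted, so we find an accepted $D\le20hmE$. Return $\varphi+\chi_D$ and $\delta=hD/Q$. ∎

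## 3. The algorithm

Assume $\varepsilon\le1/2$, and put
$$r=\lceil8/\varepsilon\rceil,\qquad L=\lceil N^{1/r}\rceil,\qquad q=\lceil20L\ln N\rceil,\qquad\lambda=8r+1.$$

We describe a recursive procedure SOLVE that balances a critical graph $G$ with $n\le N$ vertices. The case $n=1$ is trivial, so let $n\ge3$. The procedure lowers a precision $\theta$ to 0. Most reductions of $\theta$ are made provisionally on small graphs, and are checked periodically on larger ones.

Let $\pi$ be the unknown balancing vector and $w$ the balanced costs. Normalise them so that 0 is the least level at which some blossom has more than $n/2$ vertices. For $\theta\ge0$:

- $V_\theta$ is the blossom at level $\theta$ with more than $n/2$ vertices;
- the *nodes* are the components, inside $V_\theta$, of the subgraph of edges with $w<-\theta$;
- $E_\theta$ is the set of edges inside $V_\theta$ with $|w|\le\theta$.

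As $\theta$ falls, $V_\theta$ and $E_\theta$ shrink, and nodes merge or leave. The *state at $\theta$* consists of $\theta$ and the following three kinds of data.

*Nodes.* We store a balancing vector $b$ on each node $X$, vanishing at one vertex. Thus $\pi(v)=\pi(X)+b(v)$ for $v\in X$, which defines $\pi(X)$. We also store
$$c(v,Y)=\min_{y\in Y}\bigl(c(vy)+b(y)\bigr),\qquad c(X,Y)=\min_{x\in X}\bigl(c(x,Y)+b(x)\bigr).$$
Nodes that have left $V_\theta$ remain in these tables. Let $G_\theta$ be the graph on the current nodes with costs $c(X,Y)$. It is critical, has at least three nodes, and is balanced by $\pi$. Each of its tight edges comes from an edge of $E_\theta$. Estimates on nodes are extended to vertices by $b$. Write $w(v,Y)=\min_{y\in Y}w(vy)$.

*Walks.* Draw independent uniformly random orders $\prec_0,\dots,\prec_{2r}$ of the vertices. For $0\le j\le2r$, let $W_j(v)$ be the set of vertices joined to $v$ by a walk of exactly $j$ edges of $E_\theta$. Let $\Lambda_j(v)$ consist of its first $q$ members under $\prec_0$, or all of them if there are fewer.

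For each $a\in\Lambda_j(v)$ we store a walk $a=v_0,\dots,v_j=v$. It is chosen backwards, each $v_i$ being the first possible vertex under $\prec_i$. Let $p(v,j,a)$ be the alternating sum of its costs $c$, with the last edge positive.

A *home* of $x$ is a pair $(j,a)$ with $j$ even and $a\in\Lambda_j(x)\cap\Lambda_{j+2}(x)$. We fix one for each vertex that has one.

*Lists.* The *side* $(j,a)$, for $j<2r$, is the set $\{v:a\in\Lambda_j(v)\}$. For even $j$, the sides $(j,a)$ and $(j+1,a)$ are *opposite*. If a node $X$ meets a side, put $p(X)=p(v,j,a)+b(v)$, where $v$ is its lowest-numbered vertex on that side. Define
$$\xi(X)=p(X)+\pi(X)-(-1)^j\pi(a).$$
The side will be clear from the context. The algorithm does not know $\xi(X)$. It is the alternating sum of $w$ along the stored walk, so

(3) $|\xi(X)|\le2r\sigma$ whenever this walk lies in $E_\sigma$.

For each vertex $v\in X$ and each side containing $v$, we keep a list of the nodes $Y\ne X$ that are adjacent to $v$ and meet the opposite side. It is sorted by

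(4) $\operatorname{key}(v,Y)=c(v,Y)+b(v)-p(X)-p(Y)=w(v,Y)-\xi(X)-\xi(Y).$

The common term $b(v)-p(X)$ is not stored in the list. All data are held in persistent search trees, so an earlier state can be restored at no cost.

**The graph $R(k)$.** For a list of $v$ with at least $k$ entries, let $\kappa(v)$ be its $k$th key. Call $x$ *crowded* if the list for its home has a $4k$th key and that key is at most $(4r+1)\theta$. The graph $R(k)$ has the nodes as vertices, and contains:

(5a) the edges of $G_\theta$ given by the first $4k$ entries of every list;

(5b) all edges of $G_\theta$ at $k$ selected nodes, namely those containing crowded vertices with the largest values of $\kappa$ at their homes (all such nodes if there are fewer than $k$);

(5c) one hub for each pair of opposite sides, in which each vertex $v\in X$ having a value $\kappa(v)$ enters its node $X$ with charge $p(X)+\kappa(v)$.

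In the almost bipartite case we include all edges at the apex node and remove that node from the hubs. We then split each hub into two, keeping only edges between the colour classes. Hubs with an empty list are omitted. The graph $R(k)$ has order $\tilde O(nL)$, and is built in time $\tilde O(nLk)$.

We need three subroutines.

**FIT.** Form a graph with vertices $(X,s)$, where $s=\pm1$, standing for the unknowns $s\pi(X)$. Suppose $X$ meets the side $(j,a)$, and $A$ is the node of $a$. Join $(X,s)$ to $(A,(-1)^js)$, labelling the edge with the difference of these unknowns that would follow from $\xi(X)=0$. Propagate values along a spanning tree, and return those at the vertices $(X,1)$.

**LIFT.** Given an estimate for $G_\theta$ and an earlier precision $\theta_0$, contract $V_\theta$ using the estimate in place of $b$ in Lemma 2(c). Apply SOLVE to the graph formed by this vertex and the nodes that have left since $\theta_0$. Combine the two vectors into an estimate for $G_{\theta_0}$. By Lemma 2(a,c), the error grows by a factor of at most $n+1$.

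**MOVE$(R,\varphi,\delta)$.** Draw an integer $i$ uniformly from $[N^{10},2N^{10}]$, and put $\theta'=i\delta$. Compute a minimum spanning tree of $R$ under the costs $\tilde w=c+\varphi+\varphi$. Subtract from $\tilde w$ the least level at which a component contains more than $n/2$ original vertices. Read off $V_{\theta'}$ and the new nodes from the tree, and use $\tilde w$ to test membership of $E_{\theta'}$. Apply SOLVE to the subgraph of $G_\theta$ induced by each new node, and update the state to $\theta'$.

The procedure ADVANCE$(\ell)$ returns an estimate for the current $G_\theta$ and leaves the state unchanged. ADVANCE$(0)$ is FIT. For $\ell\ge1$ put $k=L^\ell$ and proceed as follows.

*Step A1:* Save the state, put $\theta_0:=\theta$, and build $R:=R(k)$.

*Step A2:* Call ADVANCE$(\ell-1)$ and FIT. Lift their answers to $\theta_0$, and apply Lemma 4 to each on $R$. Let $(\varphi,\delta)$ be the result with the smaller $\delta$.

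*Step A3:* If $\delta>0$ and Step A2 has been executed fewer than $L$ times, call MOVE$(R,\varphi,\delta)$ and go to Step A2.

*Step A4:* Restore the saved state. Return the $\varphi$ with the least $\delta$ found, if any.

A provisional MOVE may produce a false state. We therefore give ADVANCE the time limit (7) below. On reaching it, or on meeting an undefined operation, the procedure jumps to Step A4.

Finally, SOLVE is as follows.

*Step 1:* Draw the orders. Put $\theta:=4n\max|c|$. At this precision all nodes are single vertices and $E_\theta$ contains every edge. Build the state. Let $\ell$ be largest with $L^\ell\le\max(1,n/(200L^3))$.

*Step 2:* While $\theta>0$, call ADVANCE$(\ell)$ and FIT, apply Lemma 4 to each answer on $G_\theta$, and call MOVE$(G_\theta,\varphi,\delta)$ for the result with the smaller $\delta$.

*Step 3:* Call FIT, lift its answer to the whole of $G$, and return it.

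## 4. Validity of the algorithm

For $x\in V_\theta$, let $d_\theta(x)$ count the nodes, other than its own, to which $x$ has an edge with $w\le\theta$. Put $d_\theta(x)=0$ for $x\notin V_\theta$. This number cannot increase as $\theta$ falls.

Imagine lowering $\theta$ to 0 with the state always correct. An *event* is one of the following:

(6a) a stored walk loses an edge;

(6b) a node merges or leaves;

(6c) some $d_\theta(x)$ falls below a power of 2.

An event has *time* $\tau$ if it has occurred exactly when $\theta<\tau$. Events depend only on $G$ and the random orders.

**Lemma 5.** *With probability at least $1-N^{-10}$, there are at most $nL^2$ events, and for every $\theta$ each vertex incident with $E_\theta$ has a home. If $(j,a)$ is a home of $x$ and $xy\in E_\theta$, then $y$ lies on the side $(j+1,a)$.*

**Proof.** The sets $E_\theta$ do not depend on the orders, and there are at most $n^2$ of them. For $x$ incident with $E_\theta$, we have $W_0(x)\subseteq W_2(x)\subseteq\dots\subseteq W_{2r}(x)$. Hence $|W_{j+2}(x)|\le L|W_j(x)|$ for some even $j\le2r-2$.

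Except with probability $(1-1/L)^q\le N^{-20}$, one of the first $q$ members of $W_{j+2}(x)$ lies in $W_j(x)$. This gives a home. The last assertion follows from $W_j(x)\subseteq W_{j+1}(y)\subseteq W_{j+2}(x)$.

Now consider any shrinking set that is independent of a random order. List its elements in reverse order of departure. The $i$th can ever be among the first $s$ survivors only if it is among the first $s$ of the initial $i$ listed elements. These conditions are independent, with probabilities $\min(1,s/i)$. By the Chernoff bound, only $O(s\log N)$ elements ever qualify, except with probability $N^{-C}$ for any chosen constant $C$.

Apply this with $s=q$ to each $W_j(v)$. Apply it with $s=1$ to the possible choices of $v_i$, for each fixed $a,v_{i+1},\dots,v_j$. There are $N^{O(r)}$ such sets, so in all only $O(nq\log^{2r+1}N)$ walks are ever stored. There are at most $2n$ events (6b) and $O(n\log n)$ events (6c). ∎

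We assume from now on that the conclusions of Lemma 5 hold.

**Lemma 6.** *If every stored walk lies in $E_\sigma$, then FIT has error at most $8rn\sigma$. This always applies with $\sigma=\theta$.*

**Proof.** The tight edges of $G_\theta$ form a critical graph with at least three vertices. That graph is connected and not bipartite. By Lemma 5, a tight edge $XY$ gives a path from $(X,s)$ to $(Y,-s)$ in the graph used by FIT. So the latter graph is connected. It has at most $2n$ vertices, and each edge label has error at most $2r\sigma$ by (3). ∎

The next lemma is the central one. It allows any number of edges to leave $E_\theta$, provided that few events occur.

**Lemma 7.** *Suppose $0\le\sigma\le\theta$ and fewer than $k$ events have times in $(\sigma,\lambda\theta]$. Then $R(k)$, with costs adjusted by $\pi$, satisfies the hypotheses of Lemma 2(b) relative to $G_\theta$, with $\eta=(4r+4)\sigma$.*

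**Proof.** Call a node *good* on a side if it is still a node at $\sigma$ and the walk defining its value of $p$ lies in $E_\sigma$. On each side, fewer than $k$ nodes are not good. The hub edge given by $x\in X$ and $y\in Y$ has adjusted cost
$$\bigl(\kappa(x)+\xi(X)\bigr)+\bigl(\kappa(y)+\xi(Y)\bigr).$$

*No edge is too cheap.* Only hub edges need checking. Let $\nu(v)$ be the least $t\ge0$ with $v\in V_t$. Among the first $k$ entries of a list of $v\in X$ there is a good node $Z$. Since $Z$ is a node at $\sigma$, we have $w(v,Z)\ge-\sigma$ and $\nu(v)\le\max(\sigma,w(v,Z))$. By (3) and (4),
$$\kappa(v)+\xi(X)\ge w(v,Z)-\xi(Z)\ge\nu(v)-(2r+2)\sigma.$$
The adjusted cost is therefore at least $\nu(x)+\nu(y)-\eta\ge\zeta(X,Y)-\eta$.

*The selected nodes include every node with a crowded vertex $x$ whose home value satisfies $\kappa(x)>(4r+1)\sigma$.* Let $x\in X$ be crowded. By (3) and (4), the first $4k$ nodes $Y$ of its home list have $w(x,Y)\le\lambda\theta$. Hence $d_{\lambda\theta}(x)\ge4k$.

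Suppose that $d_\sigma(x)\ge2k$ and that $X$ is good on the home side of $x$. Then $x$ has edges of $E_\sigma$ to at least $2k$ other current nodes. All of these are in its home list, by Lemma 5, and more than $k$ of them are good. By (4), $\kappa(x)\le(4r+1)\sigma$.

Thus each node with a larger value accounts for an event in $(\sigma,\lambda\theta]$: either (6c) at $x$, or (6a) or (6b) at $X$. Different nodes account for different events. So there are fewer than $k$ such nodes, and all are selected.

*Every tight edge is represented.* Let $XY$ be a tight edge of $G_\theta$, coming from $xy\in E_\theta$, and suppose it is not an ordinary edge of $R(k)$. The vertices $x$ and $y$ lie on the home side of $x$ and its opposite, respectively. By (5a), $Y$ comes after position $4k$ in the list of $x$, and $X$ comes after position $4k$ in the list of $y$.

Since $\operatorname{key}(x,Y)\le(4r+1)\theta$, the vertex $x$ is crowded. Since $X$ is not selected, $\kappa(x)\le(4r+1)\sigma$. Also
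$$\kappa(y)\le\operatorname{key}(y,X)\le w(xy)-\xi(X)-\xi(Y).$$
So the hub edge has adjusted cost at most $w(xy)+(4r+1)\sigma$. In the almost bipartite case this hub edge is retained, because $XY$ joins the two colour classes. ∎

**Lemma 8.** *Let the state at $\theta\le\theta_0$ be correct. Suppose that $R$ satisfies Lemma 2(b) relative to $G_{\theta_0}$ with $\eta\le\delta$, that $\varphi$ has error at most $2\delta$ for $G_{\theta_0}$, and that $2N^{10}\delta\le\theta$. If its calls of SOLVE succeed, MOVE produces the correct state at $\theta'$ with probability at least $1-13N^{-8}$. If $s$ events have times in $(\theta',\theta]$, its time outside these calls is $\tilde O(\operatorname{size}(R)+(s+1)nL)$.*

**Proof.** To find the spanning tree, replace each hub by two stars, centred at the entries of least adjusted charge in its two lists. Every hub edge is then replaced by a path of edges that cost no more.

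Up to one common shift, $\tilde w$ is within $2\delta$ of $w$, and the levels at which nodes join are within $3\delta$ of $\zeta$. After normalisation both errors are at most $6\delta$. All decisions are therefore correct unless $\theta'$ is within $6\delta$ of some $|w(uv)|$. This has probability at most $13n^2/N^{10}$. If $\delta=0$, all comparisons are exact. Lemma 2(c) gives the new vectors $b$, and the cost tables take $O(n)$ operations for each merged node.

Test every stored walk. A walk that survives remains stored. In increasing order of $j$, recompute each $\Lambda_j(v)$ that has lost a walk, by scanning $\Lambda_{j-1}(y)$ for the neighbours $y$ of $v$ in $E_{\theta'}$. This suffices: $W_{j-1}(y)\subseteq W_j(v)$, so any $a\in\Lambda_j(v)$ lying in $W_{j-1}(y)$ also lies in $\Lambda_{j-1}(y)$. Each recomputation costs $\tilde O(nL)$, and there are no more new walks than lost ones.

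A changed walk requires one new list and changes at most one entry in each list of the opposite side. A changed node affects at most one entry in each of the $\tilde O(nL)$ lists. ∎

For now, suppose that no call covered by Lemma 5 or Lemma 8 fails. We use induction on $n$ for the recursive calls of SOLVE. The time limits are checked afterwards.

**Lemma 9.** *Let the state at $\theta$ be correct, let $0\le\sigma\le\theta$, and suppose that fewer than $L^\ell$ events have times in $(\sigma,\lambda\theta]$. Then ADVANCE$(\ell)$ has error at most $2N^2\sigma$.*

**Proof.** The case $\ell=0$ is Lemma 6. Let $\ell\ge1$, $k=L^\ell$ and $\rho=N^2\sigma$. By Lemmas 7 and 2(b), $R$ is critical, and the errors of any estimate for $R$ and for $G_{\theta_0}$ differ by at most $\rho$.

Consider an execution of Step A2 at a correct state with precision $\theta_i$. Let $\sigma_i\ge0$ be least such that fewer than $k/L$ events have times in $(\sigma_i,\lambda\theta_i]$. Put $\tau=\min(\sigma_i,\theta_i)$. If $\sigma_i\le\theta_i$, apply the induction hypothesis; otherwise apply Lemma 6. In either case one of the two answers has error at most $2N^2\tau$, and at most $N^4\tau$ after lifting. Lemma 4 gives
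$$\delta\le(N^4\tau+\rho)/N^{15}.$$

Suppose $\delta>\rho$. Then $\tau>0$ and $\delta\le2\tau/N^{11}$. Lemma 8 applies, and the next precision satisfies
$$\sigma<\lambda\theta_{i+1}<\tau\le\sigma_i.$$
At least $k/L$ events have times in $[\sigma_i,\lambda\theta_i]$, and hence in $(\lambda\theta_{i+1},\lambda\theta_i]$. These last intervals are disjoint and lie in $(\sigma,\lambda\theta_0]$. So $\delta>\rho$ cannot hold in all $L$ executions.

Thus some execution finds $\delta\le\rho$, and the state is correct up to that point. Later states may be false. However, Lemma 4 certifies every estimate against the same graph $R$, however that estimate was obtained. The returned estimate has error at most $\rho$ for $R$, and at most $2\rho$ for $G_{\theta_0}$. ∎

The same argument applies to Step 2 of SOLVE with $\rho=0$. Each iteration either reaches $\theta=0$ or passes at least $k=L^\ell$ further events. At $\theta=0$, FIT is exact by Lemma 6, and so is LIFT. Hence SOLVE is correct. Since $k>n/(200L^4)$, it makes at most $nL^2/k+1=O(L^6)$ iterations.

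We next bound the time. Let $\mu$ bound the time per unit of size in Lemma 3. Thus $\mu=\tilde O(\sqrt{NL})$ in general, and $\mu=N^{o(1)}$ in the almost bipartite case. We claim that SOLVE takes time at most $(n-1)^2\Phi$ for a suitable $\Phi=\tilde O(L^6\mu)$. For $\ell\ge1$ we give ADVANCE$(\ell)$ the limit

(7) $(\ell+1)a\,nL^2k\mu+6Lk^2\Phi,\qquad k=L^\ell,$

where $a$ is a sufficiently large power of $\log N$.

Under the hypothesis of Lemma 9, consider the work up to the first result with $\delta\le\rho$. Fewer than $k$ events are passed. Building $R$, applying Lemma 4, moving and lifting therefore cost at most $a\,nL^2k\mu$ outside recursive calls.

The graphs passed to SOLVE by MOVE have fewer than $k$ vertices in total. Each of the at most $2L$ graphs passed by LIFT has at most $k$ vertices. These calls cost at most $(2L+1)k^2\Phi$. The $L$ calls of ADVANCE$(\ell-1)$ cost at most $\ell a\,nL^2k\mu+6k^2\Phi$, by their own limits. The sum is within (7), so the limit does not invalidate Lemma 9.

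In SOLVE itself, Step 1, the applications of Lemma 4, the moves, and the first terms of (7) cost $\tilde O(n^2L^6\mu)$. The second terms of (7) occur only when $k\le n/(200L^3)$, and then total at most
$$(2nL^2/k)\cdot6Lk^2\Phi\le(n-1)^2\Phi/4.$$

Let $h_1,h_2,\dots$ be the numbers of vertices in the recursive calls made by MOVE in Step 2 and by LIFT in Step 3. A node has at most $n/2$ vertices, and fewer than $n/2$ vertices ever leave $V_\theta$. Hence $h_i-1\le(n-1)/2$. Counting contractions gives $\sum(h_i-1)\le n-1$. These calls therefore cost at most $(n-1)^2\Phi/2$, and the claim follows.

It remains to control the arithmetic. FIT introduces no fractions, so by induction neither does the output of SOLVE. The output of ADVANCE$(\ell)$ has denominator dividing $Q^\ell$, where $\ell\le r$. We clear this denominator before a recursive call from LIFT.

Normalise each estimate to vanish at one node, and discard it if its oscillation exceeds $N^6\max|c|$. The estimates relied on in Lemma 9 are never discarded. Magnitudes then grow by a factor $N^{O(r)}$ at each of the $O(\log N)$ levels of recursion. So Lemma 1 applies to all operations whose correctness we have used, and the others are covered by the time limits.

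Stop the outermost call at its time bound, which is $O(N^3)$. A union bound over Lemmas 5 and 8 shows that it succeeds with probability $1-o(1)$. To check its answer, replace the adjusted costs by their ranks and test for balance using Lemma 3. Repeat the call if the test fails.

Once the test succeeds, delete the added vertex and find an optimal perfect matching for the ranks, by [15] or [3]. By Theorem 1 it is optimal for the adjusted costs, and therefore for $c$. Finally, $L^{13/2}=O(N^{13\varepsilon/16})$, which leaves room for all logarithmic and $N^{o(1)}$ factors. We have proved the following.

**Theorem 2.** *Let $S$ satisfy (1a)–(1e), and fix $\varepsilon>0$. A randomised algorithm that never errs solves the algebraic matching problem on any graph with $n$ vertices in expected time $O(n^{5/2+\varepsilon})$. On bipartite graphs, and in particular for the algebraic assignment problem, its expected time is $O(n^{2+\varepsilon})$.*

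## Appendix

We prove Lemma 1. We may assume that $n$ is even and, in the bipartite case, that the colour classes have equal size.

By (1d) and (1e), addition preserves $\le$. If the least cost is below $e$, it has an inverse by (1e). Adding this inverse to every cost preserves the order of the perfect matchings. So we may assume that all costs are at least $e$.

Fix an edge cost $g$. Let $I=\{d\ge e:g+d=g\}$, which is closed under addition. Write $a\preceq b$ if $a\le b+d$ for some $d\in I$. This is a total preorder compatible with addition. For $e\le b\le g$, let $\bar b\ge e$ be any element with $b+\bar b=g$.

(A1) *For $a,b\in[e,g]$, we have $a\preceq b$ if and only if $a+\bar b\le g$.*

If $a\le b+d$ with $d\in I$, then $a+\bar b\le g+d=g$. Conversely, if $a=b+d$ with $d\ge e$ and $a+\bar b\le g$, then $d\in I$. The case $a\le b$ is immediate.

It follows that $a\preceq b$ if and only if $\bar b\preceq\bar a$. Thus $\neg b=\bar b$ is a well-defined involution on the equivalence classes of $[e,g]$. The operation $a\oplus b=\min(a+b,g)$ makes these classes a commutative monoid in which $g=\neg e$ is absorbing.

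If $y=x+d\le g$ with $d\ge e$, then $\bar x+y\ge g$ and $(\bar y+x)+d=g$. Therefore
$$\neg(\neg x\oplus y)\oplus y=y=\neg(\neg y\oplus x)\oplus x.$$
These are the axioms of an MV-algebra [7], and its order is $\preceq$.

Chang's theorem [6, 7] identifies a totally ordered MV-algebra with an interval $[0,u]$ of a totally ordered abelian group $\Gamma$. Under this identification $x\oplus y=\min(x+y,u)$ and $\neg x=u-x$. The elements of $\Gamma$ are pairs consisting of an integer and a class, added with a carry. Hence a group operation needs $O(1)$ operations in $S$ and on the integer parts. Let $\gamma:[e,g]\to[0,u]$ be the resulting map. By (A1), $\gamma(a+b)=\gamma(a)+\gamma(b)$ whenever $a+b\le g$.

(A2) *If $a_i,b_j\in[e,g]$ and $\sum\gamma(a_i)\le\sum\gamma(b_j)$, then $\sum a_i\le\max(g,\sum b_j)$.*

If $u=0$, then $g+g=g$ and the claim is clear. Suppose $u>0$. Every such sum can be written as $sg+x$, with $s$ a non-negative integer and $x\in[e,g]$, so that the corresponding sum in $\Gamma$ is $su+\gamma(x)$. Indeed, on adding a term $a$, either $x+a\le g$, or $a=\bar x+d$ and $x+a=g+d$. In the latter case $\gamma(x)+\gamma(a)=u+\gamma(d)$.

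Now $su+\gamma(x)\le s'u+\gamma(x')$ leaves three cases:

(i) $s<s'$;

(ii) $s=s'$ and $x\preceq x'$;

(iii) $s=s'+1$, $x\preceq e$ and $g\preceq x'$.

In each case $sg+x\preceq s'g+x'$. Every element that is at least $g$ absorbs $I$, so (A2) follows.

Give each edge of cost $c\le g$ the cost $\gamma(c)$. Give all remaining pairs of vertices the cost $(n+1)u$, using only pairs between the colour classes in the bipartite case. If $u=0$, use the integer costs 0 and 1 instead. Solving this instance either shows that the edges of cost at most $g$ have no perfect matching, or gives one such matching $M_g$.

Suppose the original problem has optimum value $z$. Every edge of an optimal matching costs at most $z$. By (A2), $z\le g$ if and only if $M_g$ exists and costs at most $g$. Bisection on the edge costs therefore finds the least cost $g\ge z$, if there is one.

The largest edge cost $g^*\le z$ is either this cost or its predecessor, or is the largest cost when no such $g$ exists. Again by (A2), $M_{g^*}$ costs at most $\max(g^*,z)=z$. We return the best of these candidate matchings. If no matching exists for the largest edge cost, the original graph has none. This uses $O(\log n)$ instances and $\tilde O(n^2)$ further steps. ∎

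## References

[1] S. Baswana, S. Khurana and S. Sarkar, Fully dynamic randomized algorithms for graph spanners, ACM Trans. Algorithms 8 (2012), Article 35.

[2] V.E. Beneš, Mathematical Theory of Connecting Networks and Telephone Traffic (Academic Press, 1965).

[3] J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford, A deterministic almost-linear time algorithm for minimum-cost flow, Proc. 64th FOCS (2023).

[4] R.E. Burkard, W. Hahn and U. Zimmermann, An algebraic approach to assignment problems, Math. Programming 12 (1977) 318–327.

[5] R.E. Burkard and U. Zimmermann, Weakly admissible transformations for solving algebraic assignment and transportation problems, Math. Programming Study 12 (1980) 1–18.

[6] C.C. Chang, A new proof of the completeness of the Łukasiewicz axioms, Trans. Amer. Math. Soc. 93 (1959) 74–80.

[7] R. Cignoli, I.M.L. D'Ottaviano and D. Mundici, Algebraic Foundations of Many-Valued Reasoning (Kluwer, 2000).

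[8] E. Cohen, Size-estimation framework with applications to transitive closure and reachability, J. Comput. System Sci. 55 (1997) 441–453.

[9] M. Cygan, H.N. Gabow and P. Sankowski, Algorithmic applications of Baur–Strassen's theorem: shortest cycles, diameter, and matchings, J. ACM 62 (2015), Article 28.

[10] U. Derigs, A generalized Hungarian method for solving minimum weight perfect matching problems with algebraic objective, Discrete Appl. Math. 1 (1979) 167–180.

[11] J. Edmonds, Maximum matching and a polyhedron with 0,1-vertices, J. Res. Nat. Bur. Standards 69B (1965) 125–130.

[12] N. Fischer, A. Polak and J. Schmidt, Real-to-integer reduction for all-pairs shortest paths, arXiv:2611.04847 (2026).

[13] A.M. Frieze, An algorithm for algebraic assignment problems, Discrete Appl. Math. 1 (1979) 253–259.

[14] H.N. Gabow, Data structures for weighted matching and extensions to b-matching and f-factors, ACM Trans. Algorithms 14 (2018), Article 39.

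[15] H.N. Gabow and R.E. Tarjan, Faster scaling algorithms for general graph-matching problems, J. ACM 38 (1991) 815–853.

[16] I.M. Hair, G.Z. Li, J. Li and J. Zhang, Bellman-Ford in almost-linear time, arXiv:2607.19346 (2026).

[17] É. Tardos, A strongly polynomial minimum cost circulation algorithm, Combinatorica 5 (1985) 247–255.

[18] M. Thorup and U. Zwick, Approximate distance oracles, J. ACM 52 (2005) 1–24.

[19] A. Wice, Maximum flow and minimum-cost flow in near-linear time, arXiv:2612.21496 (2026).
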